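# Counting the Groups of Layers in Diverse Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DIMPLE model of Pensky and Wang, the $L$ layers of a multiplex network fall into $M$ groups with different latent structures, and every layer has its own connection matrix. This paper determines how accurately $M$ can be estimated in polynomial time when the groups are too numerous to be found. Let $d$ be the signal-to-noise ratio of an average layer, and write $d\sqrt L=M^{\alpha}$. For $\alpha>1-1/k$ we construct an estimator with asymptotic relative error $\varepsilon_k$, the error of the best uniform approximation of $1$ by combinations of $x^2,\dots,x^k$ on the range of group strengths. We prove by an average-case reduction that this constant cannot be improved for $\alpha<1-1/(k+1)$, unless the partite hypergraph planted clique conjecture fails. The optimal error is therefore a staircase with infinitely many jumps, all in a range where clustering the layers is hard. For $M\le\sqrt L$, the first jump is also the threshold for testing whether one structure persists across the layers. The staircase is computational: under mild conditions, exhaustive search estimates $M$ consistently.

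**Keywords:** Multiplex Network, Model Selection, Number of Clusters, Average-Case Reduction, Polynomial Approximation

## 1 Introduction

### 1.1 Model selection for multiplex networks

A multiplex network is a family of graphs, called layers, on one set of nodes. Examples are the brain networks of several subjects and the trade networks of several commodities. Much of the theory supposes that a single latent structure underlies all layers. Pensky and Wang (2021) replaced this supposition by the DIverse MultiPLEx (DIMPLE) model, in which each of $M$ groups of layers has a structure of its own.

Their algorithms take $M$ as an input, and they leave two questions about it open. One is how to test the hypothesis $M=1$. The other is how to estimate $M$. Their Remark 1 regards this as a problem distinct from clustering and suggests elbow and eigengap rules. Such rules, however, rely on groups that already stand out in a fitted partition or in a spectrum.

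We show that counting the groups is indeed a different problem from finding them, and we determine how much easier it is.

### 1.2 The DIMPLE framework and the main results

There are $n$ nodes and $L$ layers, and $c:[L]\to[M]$ assigns layers to groups. Group $m$ has a matrix $\mathbf X^{(m)}\in\mathbb R^{n\times K}$ of latent positions. Its rows $x_i^{(m)}$ are drawn from a law with covariance $\boldsymbol\Sigma_m$, independently over $i$ and $m$. Given the positions, the edges $\mathbf A^{(l)}(i,i')$, $i<i'$, are independent Bernoulli variables with means given by

$$
\mathbf P^{(l)}=\mathbf X^{(m)}\mathbf B^{(l)}(\mathbf X^{(m)})^T,\qquad m=c(l). \tag{1}
$$

The map $c$, the latent laws and the symmetric matrices $\mathbf B^{(l)}$ are unknown. Multinomial rows give stochastic block models and Dirichlet rows give mixed memberships. These are the two designs simulated by Pensky and Wang.

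The strength of a layer and the strength of a group are measured by

$$
\mathbf Q_l=\boldsymbol\Sigma_m^{1/2}\mathbf B^{(l)}\boldsymbol\Sigma_m^{1/2},\qquad \mathbf H_m=\sum_{c(l)=m}\mathbf Q_l^2 .
$$

Suppose that the edge probabilities are at most $2\rho$ and that the nonzero eigenvalues of all the $\mathbf H_m$ lie in $[a,\kappa a]$. The ratio $\kappa>1$ describes how unequal the groups may be. Put

$$
d=\frac{naM}{\rho L},\qquad d\sqrt L=M^{\alpha+o(1)}. \tag{2}
$$

For block models with contrasts of order one, $d$ is of the order of the average degree $n\rho$. We study the regime $d\to0$. Finally, define

$$
\varepsilon_k=\varepsilon_k(\kappa)=\min_{\varphi_2,\dots,\varphi_k}\ \max_{1\le x\le\kappa}\Big|1-\sum_{j=2}^k\varphi_jx^j\Big|,\qquad \varepsilon_1=1. \tag{3}
$$

The contributions of the paper are as follows. The hardness statements assume the partite hypergraph planted clique conjecture.

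1. **An estimator.** If $\alpha>1-1/k$, a combination of $k-1$ cycle counts estimates $M$ with asymptotic relative error at most $\varepsilon_k$. No individual layer needs to have a given strength or rank.

2. **Its exact optimality.** If $\alpha<1-1/(k+1)$, no polynomial-time estimator has a smaller error. We prove unconditionally that any better estimator would detect a single group hidden among random layers, below the spectral threshold. For dense layers we derive the hardness of that task from the conjecture.

3. **The testing threshold.** The hypothesis $M=1$ can be tested efficiently if $\alpha>1/2$. For $M\le\sqrt L$, it cannot be if $\alpha<1/2$.

4. **Two separations.** Clustering the layers with $M$ unknown is hard for every $\alpha<1$. Counting without a time limit is consistent on all the stairs $k\ge2$, provided that $nd$ grows polynomially.

For example, when $\kappa=2$ the optimal error is as follows.

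| Range of $\alpha$ | Best relative error in polynomial time |
|---|---|
| $\alpha<1/2$ | $1$ (trivial) |
| $1/2<\alpha<2/3$ | $3/5$ |
| $2/3<\alpha<3/4$ | $50/293$ |
| $1-1/k<\alpha<1-1/(k+1)$ | $\varepsilon_k(2)=(3-2\sqrt2)^{k+o(k)}$ |
| $\alpha\ge1$ | arbitrarily small |

Section 1.3 discusses earlier work and Section 1.4 fixes notation. Section 2 presents the algorithms, Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in Section 5.

### 1.3 Justification of the problem and related work

Most later work on the DIMPLE model concerns recovery of the groups. Noroozi and Pensky (2022) use sparse subspace clustering. Pensky (2025) pools the layers and clusters them perfectly under sparsity conditions that match, up to logarithms, the low-degree lower bound of Lei, Zhang and Zhu (2024) for a single group. Yao (2026) proposes an empirical likelihood test for a common subspace. We know of no earlier result on estimating $M$ when the groups cannot be recovered.

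For a single graph, Rush, Skerman, Wein and Yang (2022) asked whether counting communities is easier than finding them. They, and Skeja et al. (2026), showed that for low-degree tests and a bounded number of communities it is not. For many groups of layers the answer is different. Moreover, our lower bound applies to all polynomial-time algorithms and gives the exact limiting error.

The estimator combines known ideas. Pooling squared layers is due to Lei and Lin (2023). Cycle estimators of spectral moments appear in Kong and Valiant (2017), and signed cycles for networks in Jin, Ke and Luo (2021). The duality between polynomial approximation and moment matching is classical in functional estimation (Cai and Low, 2011; Wu and Yang, 2019). There it yields statistical limits, whereas here it yields a computational one.

The closest work to our reduction is that of Nagda and Raghavendra (2025), which builds on Hirahara and Shimizu (2024). Under the planted clique hypothesis, they show that no efficient test of a planted law against its null has a larger advantage than low-degree polynomials. We borrow their central idea: random resampling suppresses the high-degree part of an algorithm under the null. We implement it by interpolation, which needs no hypercontractive bound on low-degree functions and works at every edge density. We then apply it to each group in turn, so as to compare two laws that both contain many groups.

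We also use reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), the planting of extra structures by a reduction (as in Kothari et al., 2023), Gaussianization (Ma and Wu, 2015), and the rotations of Brennan and Bresler (2020).

### 1.4 Notations

Matrices are bold, with operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$. Limits are taken as $n\to\infty$. The letter $C$ denotes constants that may depend on fixed parameters but not on $n$.

Algorithms may be randomized, and one with binary output is identified with its probability of returning $1$. Parameter sequences are computable in polynomial time. As is customary, we ignore the negligible errors caused by sampling with finite precision.

## 2 Selecting the number of groups

### 2.1 Cycle statistics

Both algorithms use estimates of

$$
p_j=\sum_{m=1}^M\operatorname{Tr}\mathbf H_m^j .
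$$

Fix $k\ge2$ and let $n_0=\lfloor n/(4k)\rfloor$. Form $2kn_0$ disjoint pairs of nodes $i=(i^+,i^-)$, and divide the pairs into blocks $I_1,\dots,I_{2k}$ of size $n_0$. For $i\ne i'$, set

$$
\widetilde{\mathbf A}^{(l)}(i,i')=\tfrac12\big[\mathbf A^{(l)}(i^+,i'^+)-\mathbf A^{(l)}(i^+,i'^-)-\mathbf A^{(l)}(i^-,i'^+)+\mathbf A^{(l)}(i^-,i'^-)\big].
$$

Differencing removes the unknown means of the latent laws. Let $\widetilde{\mathbf A}^{(l)}_{s,t}$ be the submatrix with rows in $I_s$ and columns in $I_t$. For $2\le j\le k$, define

$$
\hat p_j=n_0^{-2j}\operatorname{Tr}\prod_{t=1}^j\Big(\sum_{l=1}^L\widetilde{\mathbf A}^{(l)}_{2t-1,2t}\,\widetilde{\mathbf A}^{(l)}_{2t,2t+1}\Big), \tag{4}
$$

where the index $2j+1$ stands for $1$. There is no such estimator for $j=1$, since a cycle of length two would use the same entry twice. The noise scale of these statistics is

$$
\sigma=\rho\sqrt L/n .
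$$

### 2.2 Counting the groups

If each $\mathbf H_m$ has rank $r$, then $rM$ is the total number of nonzero eigenvalues. We count them with a polynomial that is close to $1$ on their range.

**Algorithm 1: Counting the groups**

**Input:** the layers; $a$, $\kappa$, $r$; an integer $k\ge2$.
**Output:** an estimate $\widehat M$.
**Steps:**

1. Find coefficients $\varphi_2,\dots,\varphi_k$ that attain (3).
2. Compute $\hat p_2,\dots,\hat p_k$ by (4).
3. Return $\widehat M=r^{-1}\sum_{j=2}^k\varphi_ja^{-j}\hat p_j$.

For fixed $k$, this takes $O(Ln^3)$ operations.

**Remark 1. The constants $\varepsilon_k$.** Let $T_k$ be the Chebyshev polynomial and $v=(\kappa+1)/(\kappa-1)$. Then

$$
\frac1{T_k(v)}\le\varepsilon_k\le\frac{1+(k-1)\sqrt\kappa}{T_{k-1}(v)} .
$$

The left inequality is the extremal property of $T_k$. For the right one, take the error polynomial $(1+tx)\,T_{k-1}\big(\frac{\kappa+1-2x}{\kappa-1}\big)/T_{k-1}(v)$. Its linear term vanishes for some $t\in[0,(k-1)/\sqrt\kappa]$. Hence $\varepsilon_k^{1/k}\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

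The sequence is strictly decreasing. By alternation, the optimal error polynomial of order $k+1$ has $k$ positive zeros. By Descartes' rule, a nonzero combination of $1,x^2,\dots,x^k$ has at most $k-1$.

### 2.3 Testing for a persistent structure

For one group, $p_3$ is of order $p_2^{3/2}$. For $M$ comparable groups it is smaller by a factor of order $\sqrt M$.

**Algorithm 2: Testing $M=1$**

**Input:** the layers; $\rho$.
**Output:** a decision.
**Steps:**

1. Compute $\hat p_2$ and $\hat p_3$ by (4) with $k=3$.
2. Reject $M=1$ if $\hat p_2>\sigma^2\log n$ and $\hat p_3<\hat p_2^{3/2}/\log n$.

## 3 Theoretical analysis

### 3.1 Assumptions

We consider sequences of models (1) in which $K$, $r\ge1$, $C_0$, $\kappa>1$ and the exponents below are fixed.

**A1.** Latent positions lie in the unit ball. Each $\boldsymbol\Sigma_m$ has rank $r$, and its nonzero eigenvalues are at least $1/C_0$.

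**A2.** All edge probabilities lie in $[0,2\rho]$ almost surely, where $\rho\le1/2$.

**A3.** Each $\mathbf H_m$ has $r$ nonzero eigenvalues. Uniformly in $m$, they lie between $(1-o(1))a$ and $(1+o(1))\kappa a$.

**A4.** $L=n^{\lambda+o(1)}$, $M=n^{\mu+o(1)}$ and $d=n^{-\delta+o(1)}$, where $0<\mu<\min(1,\lambda)$ and $\delta>0$.

Assumption A3 holds for some $\kappa$ if the groups are balanced and all the $\mathbf Q_l$ have $r$ singular values of a common order. This is the centered counterpart of the conditions of Pensky and Wang. However, A3 constrains only sums over groups, so individual layers may be weak or rank deficient.

Under A4, the exponent in (2) is $\alpha=(\lambda/2-\delta)/\mu$. We also write

$$
\theta=a/\sigma=d\sqrt L/M=M^{\alpha-1+o(1)}.
$$

An estimator may use $a$, $\kappa$, $r$, $\rho$ and the exponents. It *attains error $\varepsilon$* if $\mathbb P(|\widehat M/M-1|\le\varepsilon)\to1$ along every sequence of models that satisfies A1–A4.

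### 3.2 The counting error

**Lemma 1.** *Let A1 and A2 hold, let $M\le n$, and put $\bar a=\max_m\operatorname{Tr}\mathbf H_m$. For $2\le j\le k$,*

$$
\mathbb E\hat p_j=p_j,\qquad \operatorname{Var}\hat p_j\le C\big(\sigma^{2j}+M^2\bar a^{2j}/n\big).
$$

**Theorem 1.** *Under A1–A4, the output of Algorithm 1 satisfies*

$$
\big|\mathbb E\widehat M/M-1\big|\le\varepsilon_k+o(1),\qquad
\operatorname{Var}(\widehat M/M)\le C\Big(\frac{1+\theta^{-2k}}{M^2}+\frac1n\Big).
$$

*In particular, if $\alpha>1-1/k$, it attains every error $\varepsilon>\varepsilon_k$.*

**Remark 2. Unknown scale.** Let $k\ge3$ and $\alpha>1-1/k$. By Lemma 1, $\hat p_j/p_j\to1$ in probability for $2\le j\le k$. Since $p_3/p_2$ is a weighted mean of the eigenvalues, they lie asymptotically in $[\hat a,\kappa^2\hat a]$, where $\hat a=\hat p_3/(\kappa\hat p_2)$. Algorithm 1 with inputs $(\hat a,\kappa^2)$ thus attains every error above $\varepsilon_k(\kappa^2)$ without knowing $a$ or $\rho$.

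### 3.3 Optimality among polynomial-time estimators

The lower bound passes through a problem with only one group.

In the *hidden group problem* $\mathrm{HG}(n,L,w,\rho,b)$, one observes $L$ binary $n\times n$ matrices. Under the law $\mathbb H_w$, draw $z,z'$ independently and uniformly from $\{\pm1\}^n$. Draw independent $\tau_1,\dots,\tau_L$, equal to $+1$ or $-1$ with probability $w/2$ each and to $0$ otherwise. Entry $(i,i')$ of matrix $l$ is then an independent Bernoulli variable with mean

$$
\rho\,(1+b\,\tau_lz_iz'_{i'}).
$$

To *solve* the problem is to distinguish $\mathbb H_w$ from $\mathbb H_0$ with both error probabilities tending to zero.

We call the problem *subcritical* if $L=n^{\lambda+o(1)}$, $w=n^{-\mu'+o(1)}$ and $d_0:=n\rho b^2=n^{-\delta+o(1)}$, with positive exponents such that $\lambda/2<\mu'+\delta$. Thus each layer is below its spectral threshold $d_0\asymp1$, and the pooled layers are below theirs, $d_0w\sqrt L\asymp1$.

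The next theorem involves no conjecture.

**Theorem 2.** *Let $k\ge1$, $\alpha<1-1/(k+1)$ and $\varepsilon<\varepsilon_k$. Let $L=n^{\lambda+o(1)}$, and let $\rho\le1/2$ and $b\le1/8$ satisfy $n\rho b^2=n^{-\delta+o(1)}$. Suppose that a polynomial-time estimator attains error $\varepsilon$ on the models with these $L$ and $\rho$ and with $K=3$, $r=2$, $C_0=4$. Then, for every small enough $\gamma>0$, the subcritical problem*

$$
\mathrm{HG}(2n,\,2L,\,n^{2\gamma-\mu},\,\rho,\,4b) \tag{5}
$$

*can be solved in polynomial time.*

The proof constructs two random networks with different numbers of groups and matching low-order moments. It then changes one into the other, a group at a time. A successful estimator must react to a single change by an amount of order $1/M$. The low-order Taylor terms of this reaction either cancel or are $O(\theta^{k+1})=o(1/M)$. So the Taylor remainder is large, and we turn a large remainder into a test for (5).

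We use the following assumption of Brennan and Bresler (2020, Conjecture 2.3).

**Conjecture 1 (partite hypergraph planted clique).** *Fix $s\ge3$, and split $V$ vertices into $h=o(\sqrt V)$ known parts of equal size. Under the null law, every $s$-set is a hyperedge independently with probability $1/2$. Under the alternative, a clique is added on one uniformly chosen vertex from each part. For any such sequence of sizes, no polynomial-time test has both error probabilities tending to zero.*

**Theorem 3.** *Under Conjecture 1, no subcritical hidden group problem with $\rho=1/2$ can be solved in polynomial time.*

Theorems 1–3 together give the main result.

**Corollary 1.** *Assume Conjecture 1, and consider the class A1–A4 with $K=3$, $r=2$, $C_0=4$. If $k\ge2$ and*

$$
1-\frac1k<\alpha<1-\frac1{k+1},
$$

*then the infimum of the errors attained by polynomial-time estimators is exactly $\varepsilon_k(\kappa)$. The infimum is $1$ for $\alpha<1/2$ and $0$ for $\alpha\ge1$. The same values hold in the worst case over all fixed $K$, $r$ and $C_0$.*

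**Corollary 2.** *Assume Conjecture 1 and let $\alpha<1$. In the same class, no polynomial-time algorithm that is not given $M$ recovers the partition of the layers, up to $o(L)$ errors, with probability tending to one. This holds even if layers with $\mathbf Q_l=0$ are not scored.*

**Remark 3. The price of unknown layer strengths.** Suppose that $p_1$ is supplied up to a factor $1+o(1)$. Algorithm 1 can then use a linear term, and the measure $\Delta$ in the proof of Lemma 4 can be chosen to annihilate $x$ as well. The proofs are otherwise unchanged, and the optimal error on the $k$th stair becomes $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$. For $\kappa=2$ and $k=3$, it falls from $50/293$ to $1/99$.

**Remark 4. Sparse layers.** Theorem 3 supplies hard instances that are dense and have low contrast. If the class is restricted to a prescribed $\rho\to0$, Theorem 2 gives the same staircase provided that (5) is hard. At every density, Lemma 2 below gives low-degree evidence for this. For a small $c>0$, project $d\mathbb H_w/d\mathbb H_0-1$ onto sums of functions of at most $n^c$ layers. In the subcritical regime, the squared norm of the projection is at most $3\sum_{1\le j\le n^c}(32e\,jLw^2d_0^2)^j=o(1)$.

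### 3.4 The testing threshold

The null class consists of all models with $M=1$ that satisfy A1 and A2, with no condition on signal strength. The alternative class is given by A1–A4.

**Theorem 4.** *(a) If $\alpha>1/2$, both error probabilities of Algorithm 2 tend to zero.*

*(b) Assume Conjecture 1, and let $K=3$, $r=2$, $C_0=4$. If $\alpha<1/2$ and $\mu\le\lambda/2$, no polynomial-time test has this property.*

### 3.5 The counting error without a time limit

**Theorem 5.** *If A1–A4 hold and $\delta<\min(1,\lambda-\mu)$, an estimator based on exhaustive search satisfies $\widehat M/M\to1$ in probability.*

Since $\alpha>1/2$ implies $\delta<(\lambda-\mu)/2$, the theorem covers every stair $k\ge2$ as soon as $\delta<1$.

## 4 Discussion

To see the results together, take $L=n$ layers, $M=n^{1/2}$ groups and $d=n^{-\delta}$, and assume Conjecture 1.

- Exhaustive search counts consistently for $\delta<1/2$.
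- Persistence can be tested efficiently for $\delta<1/4$, and not for $\delta>1/4$.
- The best efficient count has error $\varepsilon_k$ for $1/(2k+2)<\delta<1/(2k)$.
- Efficient clustering with $M$ unknown fails for every $\delta>0$.

Within a stair, a polynomial increase in signal does not improve the limiting accuracy at all.

The scope of the results is limited in several ways. They are asymptotic, and the lower bounds are conditional. Latent positions are independent across groups, so groups with nearly equal subspaces are not covered. The hard networks contain an arbitrarily small constant fraction of Erdős–Rényi layers, which A3 permits but a layer-by-layer full-rank condition would exclude. We have not treated the jump points $\alpha=1-1/k$. It also remains open to derive the hardness of the sparse hidden group problem from a standard conjecture.

## 5 Appendix: proofs

### 5.1 Proof of Theorem 1

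Let $\varphi(x)=\sum_j\varphi_jx^j$. By Lemma 1, $r\,\mathbb E\widehat M$ is the sum of $\varphi(x/a)$ over the $rM$ nonzero eigenvalues $x$ of the matrices $\mathbf H_m$. By A3, each term is within $\varepsilon_k+o(1)$ of $1$.

Since $\bar a\le Ca$, Lemma 1 also gives $\operatorname{Var}(a^{-j}\hat p_j)\le C(\theta^{-2j}+M^2/n)$. Now use $\theta^{-2j}\le1+\theta^{-2k}$. If $\alpha>1-1/k$, then $M\theta^k\to\infty$, and Chebyshev's inequality completes the proof. ∎

### 5.2 Proof of Theorem 2

Put $M_0=\lceil n^\mu\rceil$ and $w=n^{2\gamma-\mu}$, where $0<2\gamma<\mu\min(1,1-\alpha)$. Then (5) is subcritical. Fix $\eta\in(0,1/10]$.

**Random networks.** A *type* is a finitely supported nonnegative measure $\beta$ on $(0,1]$, possibly zero. Write $y_i=y_i(\beta)=\int u^i\,d\beta(u)$, so that $y_i\le y_0$. For $\mathbf i=(i_1,\dots,i_j)\in\mathbb N^j$, put $y_{\mathbf i}=\prod_ty_{i_t}$ and $|\mathbf i|=\sum_ti_t$.

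Let $\nu$ be a finitely supported distribution on types with $\int y_0\,d\nu\le1-2\eta$. Define a law $\mathbb P_\nu$ on networks as follows.

- Give each of $M_0$ slots an independent type $\beta_m\sim\nu$.
- In each slot, give each node an independent uniform side in $\{1,2\}$ and an independent uniform sign $z_i$.
- Assign each layer independently to slot $m$ with strength $u$, with probability $\beta_m(\{u\})/M_0$. With the remaining probability, the layer is Erdős–Rényi with density $\rho$.
- An assigned layer draws a uniform sign $\tau$. Its edge probabilities are $\rho(1+b\sqrt u\,\tau z_iz_{i'})$ between different sides and $\rho$ within a side.

On the exponentially unlikely event that the assignment probabilities sum to more than one, make all layers Erdős–Rényi.

Given the types, assignments, strengths and layer signs, this is a model (1). Its groups are the nonempty slots, and Erdős–Rényi layers are attached to any group. The latent position is $(1,z_i,0)/\sqrt2$ on side 1 and $(1,0,z_i)/\sqrt2$ on side 2, and

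$$
\boldsymbol\Sigma_m=\operatorname{diag}(0,\tfrac14,\tfrac14),\qquad
\mathbf B^{(l)}=2\rho\begin{pmatrix}1&0&0\\0&0&b\sqrt u\,\tau\\0&b\sqrt u\,\tau&0\end{pmatrix},
$$

with $u=0$ for Erdős–Rényi layers. Since $L/M_0$ grows polynomially, Bernstein's inequality shows that, with probability tending to one and uniformly in $m$,

$$
\mathbf H_m=(1+o(1))\frac{\rho^2b^2L}{4M_0}\,y_1(\beta_m)\operatorname{diag}(0,1,1),\qquad
M=\big(\nu(\beta\ne0)+o(1)\big)M_0. \tag{6}
$$

**The effect of one group.** Let $F$ be an algorithm with binary output on $L$ matrices. For $\beta\ne0$, let $F_\beta$ apply $F$ after the following step. For each matrix, draw $u\sim\beta/y_0$, keep each entry with probability $\sqrt u$, and redraw the other entries from $\mathrm{Ber}(\rho)$. This step preserves $\mathbb H_0$ and multiplies the contrast by $\sqrt u$. Put $F_0=F$.

Given $z$ and $z'$, the layers are independent under $\mathbb H_x$, with a law that is affine in $x$. Hence $\mathbb E_{\mathbb H_x}F_\beta=\sum_jg_j^\beta x^j$ is a polynomial in $x$. The next two lemmas control its coefficients and its Taylor remainder.

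**Lemma 2.** *There are numbers $F_{\mathbf i}$, not depending on $\beta$, such that for $j\ge1$*

$$
y_0^j\,g_j^\beta=\sum_{\mathbf i\in\mathbb N^j}y_{\mathbf i}F_{\mathbf i},\qquad
F_{(1)}=0,\qquad
F_{\mathbf i}^2\le3\binom Lj(4jd_0)^{2|\mathbf i|}.
$$

**Lemma 3.** *Fix an integer $J\ge2/\gamma$ and a sequence $0\le x_n\le Cn^{-2\gamma}w$. Let $F$ run in polynomial time, and write $g(x)=\mathbb E_{\mathbb H_x}F=\sum_jg_jx^j$. There is a polynomial-time test for (5) whose type I error tends to zero, and whose type II error tends to zero along those $n$ for which*

$$
\Big|g(x_n)-\sum_{j\le J}g_jx_n^j\Big|\ge\frac1n . \tag{7}
$$

**Proposition 1.** *Let $\nu_0,\nu_1$ be fixed distributions as above. Suppose that, for every fixed $j\ge1$,*

$$
M_0^{1-j}L^{j/2}\sum_{\mathbf i\in\mathbb N^j,\ \mathbf i\ne(1)}(4jd_0)^{|\mathbf i|}\,\Big|\int y_{\mathbf i}\,d(\nu_1-\nu_0)\Big|\longrightarrow0. \tag{8}
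$$

*If a polynomial-time test $f$ satisfies $\liminf|\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f|>0$, then (5) can be solved in polynomial time.*

*Proof.* Define an algorithm $F$ on $L$ matrices as follows. Choose $m^*\in[M_0]$ uniformly. Draw the types of slots $m<m^*$ from $\nu_1$ and those of slots $m>m^*$ from $\nu_0$, together with their sides and signs. For slot $m^*$, draw only the sides. Generate each layer $l$ independently in one of three ways.

- With probability $\eta$, use input matrix $l$. The edge between $i$ on side 1 and $i'$ on side 2 of slot $m^*$ is its entry $(i,i')$. Edges within a side are fresh $\mathrm{Ber}(\rho)$ variables.
- With probability $\beta_m(\{u\})/M_0$, simulate a layer of slot $m\ne m^*$ with strength $u$.
- Otherwise, generate an Erdős–Rényi layer.

Return the value of $f$ on this network. If the probabilities above sum to more than one, return $0$. By Hoeffding's inequality, this happens with probability at most $e^{-M_0/C}$.

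Let $\omega=1/(\eta M_0)$. Outside that event, when $F_\beta$ is run on a sample of $\mathbb H_{y_0\omega}$, slot $m^*$ behaves exactly as a slot of type $\beta$. Telescoping over $m^*$ gives

$$
\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=M_0\int\sum_jg_j^\beta(y_0\omega)^j\,d(\nu_1-\nu_0)(\beta)+o(1).
$$

The term $j=0$ cancels, because $g_0^\beta=\mathbb E_{\mathbb H_0}F$ for every $\beta$. By Lemma 2 and (8), the terms $1\le j\le J$ contribute $o(1)$.

Since $M_0=o(n)$, it follows that for every large $n$, (7) holds for one of the finitely many algorithms $F_\beta$, with $x_n=y_0\omega$. Run the tests of Lemma 3 for all these $\beta$, and reject if any of them rejects. ∎

**Matching the moments.** The following lemma uses the freedom to give layers different strengths. That freedom is what conceals $p_1$.

**Lemma 4.** *For any $\varepsilon<\varepsilon_k$ and any integer $i_0\ge2$, there are $x_0>0$ and finitely supported distributions $\nu_0,\nu_1$ on types such that:*

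*(i) every nonzero type in their supports has $y_1\in[x_0,\kappa x_0]$, and $1-3\eta\le\int y_0\,d\nu_s\le1-2\eta$ for $s=0,1$;*

*(ii) $\int y_{\mathbf i}\,d(\nu_1-\nu_0)=0$ for all $\mathbf i\in[i_0]^j$ with $1\le j\le k$ and $\mathbf i\ne(1)$;*

*(iii) $(1-\varepsilon)\,\nu_1(\beta\ne0)>(1+\varepsilon)\,\nu_0(\beta\ne0)>0$.*

Choose $i_0$ so large that $L^{k/2}d_0^{i_0}\le1/n$ for large $n$, and take $\nu_0,\nu_1$ from Lemma 4.

We first verify (8). For $j\le k$, only indices with $|\mathbf i|>i_0$ remain, so the left side is at most $CL^{k/2}d_0^{i_0}\to0$. For $j>k$, it is at most

$$
CM_0\big(d_0\sqrt L/M_0\big)^j=M_0^{\,1-j(1-\alpha)+o(1)}\to0 .
$$

Now set $a=x_0\rho^2b^2L/(4M_0)$ for both laws. By (6) and (i), both laws put probability $1-o(1)$ on sets of models from which every sequence satisfies A1–A4. Applying the hypothesis to the worst such sequence shows that $|\widehat M/M-1|\le\varepsilon$ with probability tending to one under both laws. By (6) and (iii), thresholding $\widehat M$ distinguishes them. Proposition 1 completes the proof. ∎

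### 5.3 Proof of Theorem 3

By subcriticality, we can choose $\chi$ with $\max(0,\lambda/2-\mu')<\chi<\min(\delta,\lambda/2)$. Then choose $\gamma>0$ with

$$
\chi+2\gamma<\delta,\qquad \chi-\gamma>\lambda/2-\mu'.
$$

Let $R\asymp n^\gamma$ and $R'\asymp n^\chi$ be powers of two, and let $h=\lfloor R/\log R\rfloor$. Put $s_1=\lfloor1/(2\gamma)\rfloor+1$, $s_2=\lfloor\lambda/(2\gamma)\rfloor+1$ and $s=2s_1+s_2$. Take an $s$-uniform instance with $sh$ parts of size $R$. Conjecture 1 applies because $h=o(R)$.

*Forming an array.* Divide the parts into $s$ classes of $h$ parts, and keep the $s$-sets that have one vertex in each class. Use $s_1$ classes to index rows, $s_1$ to index columns and $s_2$ to index layers. For large $n$, the array has $(hR)^{s_1}\ge n$ rows and columns and $L_0=(hR)^{s_2}\ge L$ layers.

Under the alternative, a product set of entries is forced to equal one. The rows split into known blocks of size $R^{s_1}$, each with exactly one planted row, and so do the columns. The same holds for layers, with blocks of size $R^{s_2}\ge R'$.

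*Gaussianizing.* Let $f_0$ be the standard normal density. Let $f_1$ be the density of $N(1/\log n,1)$ conditioned on $|x|\le\frac12\log n$. For large $n$, $f_1\le2f_0$. Replace each one by a draw from $f_1$ and each zero by a draw from $2f_0-f_1$. Fair bits become $N(0,1)$ variables. Planted entries become $N(1/\log n,1)$ variables, up to an overall total variation error $o(1)$.

*Rotating.* Apply a normalized Hadamard matrix to every block of rows and every block of columns. Split the blocks of layers into pieces of size $R'$ and do the same to every piece. Multiply rows, columns and layers by independent random signs, and permute the layers uniformly.

The noise is still independent standard Gaussian. The mean is now $\tau_lz_iz'_{i'}/(R^{s_1}\sqrt{R'}\log n)$, with independent uniform signs. Here $\tau_l\ne0$ on a uniformly chosen fraction $w_0=R'/R^{s_2}$ of the layers.

*Returning to bits.* Thresholding at zero gives Bernoulli entries with means $\frac12(1+b_0\tau_lz_iz'_{i'})$, where

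$$
b_0^2\ge n^{-1-2\gamma-\chi+o(1)}\gg b^2,\qquad w_0\ge n^{\chi-\lambda/2-\gamma+o(1)}\gg w .
$$

Keep each entry with probability $b/b_0$ and each layer with probability $w/w_0$, replacing the rest by fair bits. The number of informative layers is now $\mathrm{Bin}(w_0L_0,w/w_0)$.

A $\mathrm{Bin}(N,p)$ law is within $p$ of $\mathrm{Poisson}(Np)$ in total variation (Barbour and Hall, 1984). So this number has law within $w/w_0+w=o(1)$ of $\mathrm{Bin}(L_0,w)$. After discarding surplus rows, columns and layers, we have mapped the null to $\mathbb H_0$ and the alternative to within $o(1)$ of $\mathbb H_w$. A polynomial-time solution would therefore refute Conjecture 1. ∎

### 5.4 Proof of Corollaries 1 and 2

For Corollary 1, the upper bounds follow from Theorem 1 and Remark 1, and from the estimator $\widehat M=0$ when $k=1$. The lower bounds follow from Theorem 2 with $\rho=1/2$ and $b=n^{-(1+\delta)/2}$, followed by Theorem 3.

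For Corollary 2, choose $k$ with $\alpha<1-1/(k+1)$, and use the two laws of Section 5.2 with $\rho=1/2$. Call a group *principal* if its type comes from Step 1 of the proof of Lemma 4. With probability tending to one:

- every principal group has at least $L/(2\kappa M_0)$ assigned layers;
- the remaining layers number $(3\eta+o(1))L$;
- the numbers of principal groups under the two laws differ by $(\varepsilon_k/2+o(1))M_0$.

Given a partition with $o(L)$ errors, count its clusters with at least $L/(4\kappa M_0)$ layers. All but $o(M_0)$ principal groups yield one such cluster each. Clusters with no correctly placed principal layer contribute at most $(12\kappa\eta+o(1))M_0$. For $\eta<\varepsilon_k/(50\kappa)$, the count distinguishes the two laws. This contradicts Proposition 1 and Theorem 3. ∎

### 5.5 Proof of Theorem 4

(a) Under both hypotheses, $M\bar a^j\le Cp_j$. By Lemma 1, with probability tending to one,

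$$
|\hat p_j-p_j|\le p_j/4+\sigma^j\sqrt{\log n},\qquad j=2,3.
$$

Under the null, $p_3\ge K^{-1/2}p_2^{3/2}$. If $\hat p_2>\sigma^2\log n$, then $p_2\ge\hat p_2/2$, and hence $\hat p_3\ge(1/C-1/\log n)\hat p_2^{3/2}$. So the test does not reject.

Under the alternative, $p_2/\sigma^2\asymp M\theta^2$ grows polynomially, so $\hat p_2\asymp p_2$. Also $p_3\le CM^{-1/2}p_2^{3/2}$. Both conditions for rejection therefore hold.

(b) Take $\rho=1/2$. Let $\nu_0$ be concentrated on the zero type. All layers are then Erdős–Rényi, which is a model with $M=1$. Let $\nu_1$ be concentrated on the type with mass $1-2\eta$ at $u=1$. By (6), this gives models in the alternative class.

The assumptions imply $\delta=\lambda/2-\alpha\mu>\lambda/4$. For $j=1$, the left side of (8) is thus at most $Cd_0^2\sqrt L\to0$. For $j\ge2$, it is at most $M_0^{1-j(1-\alpha)+o(1)}\to0$. Apply Proposition 1 and Theorem 3. ∎

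### 5.6 Proof of Theorem 5

Use two blocks of $n_0=\lfloor n/4\rfloor$ pairs. Write

$$
[\widetilde{\mathbf A}^{(1)}_{1,2}\,|\cdots|\,\widetilde{\mathbf A}^{(L)}_{1,2}]=\mathbf S+\mathbf E,
$$

where $\mathbf S$ is the mean given the latent positions. By (9) below, block $l$ of $\mathbf S$ is $\boldsymbol\Xi_1^{(m)}\mathbf Q_l(\boldsymbol\Xi_2^{(m)})^T$. Here $\boldsymbol\Xi_t^{(m)}$ has rows $\xi_i^{(m)}$, $i\in I_t$, and we use coordinates on the range of $\boldsymbol\Sigma_m$.

The matrix $[\boldsymbol\Xi_t^{(1)}|\cdots|\boldsymbol\Xi_t^{(M)}]$ has independent isotropic rows of squared norm at most $CM$, and $M\log n=o(n)$. By the matrix Chernoff inequality (Tropp, 2012), all its $rM$ singular values are $(1+o(1))\sqrt{n_0}$ with probability tending to one. On this event, $\mathbf S$ has rank $rM$, and its nonzero singular values are at least $(1-o(1))n_0\sqrt a$.

Let $M'=\lceil n^{\mu+\gamma}\rceil$, where $0<\gamma<\lambda-\mu-\delta$. Consider the matrices with entries in $[-2\rho,2\rho]$ whose blocks split into at most $M'$ groups, each with common row and column spaces of dimension $r$. This set contains $\mathbf S$. Discretizing the bases and the $r\times r$ coefficient matrices gives a $\rho$-net $\mathcal N$ of the set in Frobenius norm, with

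$$
\log|\mathcal N|\le x:=C(M'n+L)\log n .
$$

Let $\widehat{\mathbf S}$ be the least squares fit over $\mathcal N$, and let $\mathbf S_0\in\mathcal N$ be closest to $\mathbf S$. The entries of $\mathbf E$ are conditionally independent and bounded, with variances at most $2\rho$. By Bernstein's inequality and a union bound, with probability tending to one,

$$
|\langle\mathbf E,\mathbf S'-\mathbf S_0\rangle|\le C\big(\sqrt{\rho x}\,\|\mathbf S'-\mathbf S_0\|_F+\rho x\big)\quad\text{for all }\mathbf S'\in\mathcal N .
$$

Since $\|\widehat{\mathbf S}-\mathbf S\|_F^2\le\|\mathbf S_0-\mathbf S\|_F^2+2\langle\mathbf E,\widehat{\mathbf S}-\mathbf S_0\rangle$, we obtain

$$
\|\widehat{\mathbf S}-\mathbf S\|_F^2\le C\rho x=o(\rho nLd)=o(Mn_0^2a).
$$

By Mirsky's inequality, the sum of squared differences between the ordered singular values of the two matrices obeys the same bound. So $\widehat{\mathbf S}$ has $rM+o(M)$ singular values above $n_0\sqrt a/2$. Divide their number by $r$. ∎

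### 5.7 Proof of supplementary lemmas

**Proof of Lemma 1.** Put $\xi_i^{(m)}=2^{-1/2}\boldsymbol\Sigma_m^{-1/2}(x^{(m)}_{i^+}-x^{(m)}_{i^-})$, with the inverse taken on the range of $\boldsymbol\Sigma_m$. These vectors are bounded and independent over $(i,m)$. Their covariance is the projection onto that range. For $m=c(l)$,

$$
\widetilde{\mathbf A}^{(l)}(i,i')=(\xi_i^{(m)})^T\mathbf Q_l\,\xi_{i'}^{(m)}+\mathbf E^{(l)}(i,i'). \tag{9}
$$

Given the positions, the noise terms are centered, have variance at most $2\rho$, and are independent over layers and unordered pairs $\{i,i'\}$.

Exchanging $x^{(m)}_{i^+}$ with $x^{(m)}_{i^-}$ preserves the law of the positions and all conditional variances, while it negates $\xi_i^{(m)}$. This gives a *parity rule*: a product of signal entries and conditional variances has mean zero unless every $\xi_i^{(m)}$ occurs in it an even number of times.

The statistic (4) is a sum over cycles of length $2j$ with one vertex in each of $I_1,\dots,I_{2j}$. A cycle consists of $j$ *wedges*, each made of two consecutive edges from one layer. For $j\ge2$ its edges are distinct, so noise does not contribute to the mean. By parity, all its layers belong to one group. Averaging over the $\xi$'s gives $\mathbb E\hat p_j=\sum_m\operatorname{Tr}\mathbf H_m^j$.

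For the variance, write $\hat p_j=\sum_{\mathcal E}Z_{\mathcal E}$, where $\mathcal E$ is the set of edge positions that take the noise term in (9). There are boundedly many such sets. Expand $Z_{\mathcal E}^2$ over pairs of cycles, and let $U$ be the set of positions where their vertices coincide. For a given $U$, the vertex sums and the normalization contribute at most $Cn^{-|U|}$.

*The case $\mathcal E\ne\emptyset$.* The two cycles must agree in the layer and both endpoints of every noise edge. Suppose that the signal edges form $c_1$ paths and that $c_2$ interior positions of these paths lie in $U$. Then $|U|=|\mathcal E|+c_1+c_2$.

Walk along a signal path and apply parity. At the first vertex, the two cycles must use the same group, which gives $M$ choices. At an interior vertex outside $U$, neither can change group. At an interior vertex in $U$, they must continue with a common group, which gives at most $M$ choices. So there are at most $M^{c_1+c_2}$ assignments of groups to signal edges.

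Let $j_e$ be the number of wedges with $e$ noise edges. For a given assignment, the sum over layers contributes at most $C\bar a^2$, $C\rho\bar a$ or $CL\rho^2$ per wedge, for $e=0,1,2$ respectively. Here we used $\sum_{c(l)=m}\|\mathbf Q_l\|^2\le\bar a$. Since $|\mathcal E|=j_1+2j_2$, $\rho/n\le\sigma$ and $M\le n$,

$$
\mathbb EZ_{\mathcal E}^2\le C(M/n)^{c_1}\,\bar a^{\,2j_0+j_1}\sigma^{\,j_1+2j_2}.
$$

This equals $C\sigma^{2j}$ if $c_1=0$, and is at most $C(M/n)(\bar a^{2j}+\sigma^{2j})$ otherwise.

*The case $\mathcal E=\emptyset$.* Sum over layers first, so that all terms have the same mean. Two terms are independent if $U=\emptyset$. Otherwise their covariance is at most the mean of their product.

Start at a position in $U$. There are $M^2$ choices for the groups of the next edge in the two cycles. By parity, there are at most $2M$ choices at each further position in $U$, and one choice elsewhere. The contribution of $U$ is thus at most $C\bar a^{2j}M^{|U|+1}n^{-|U|}\le C\bar a^{2j}M^2/n$. ∎

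**Proof of Lemma 2.** The case $\beta=0$ is trivial. Let $v=\rho b^2/(1-\rho)$, so that $nv\le2d_0$. For an entry $e=(s,s')$ of a matrix $Y$, put $W_e=z_sz'_{s'}(Y_e-\rho)/\sqrt{\rho(1-\rho)}$. Given $z$ and $z'$, an informative layer after the preliminary step has likelihood ratio

$$
\mathbb E_{\tau,u}\prod_e\big(1+\tau\sqrt{uv}\,W_e\big)=1+\sum_{i\ge1}\frac{y_i}{y_0}\Gamma_i(Y),\qquad
\Gamma_i=v^i\sum_{|E|=2i}\ \prod_{e\in E}W_e .
$$

Expanding the product over layers gives the stated formula, with $F_{\mathbf i}=\langle F,\Lambda_{\mathbf i}\rangle$ in $L^2(\mathbb H_0)$ and

$$
\Lambda_{\mathbf i}=\sum_{l_1<\dots<l_j}\mathbb E_{z,z'}\prod_{t=1}^j\Gamma_{i_t}(Y^{(l_t)}).
$$

Two distinct entries differ in a row or a column, so $\Lambda_{(1)}=0$. By orthogonality,

$$
\|\Lambda_{\mathbf i}\|^2=\binom Ljv^{2|\mathbf i|}\,\mathbb E\prod_te_{2i_t}.
$$

Here $e_i$ is the $i$th elementary symmetric polynomial of the $n^2$ numbers $z_sz'_{s'}$. We have used that the entrywise product of two independent uniform sign vectors is uniform.

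Let $S=n^{-1/2}\sum_sz_s$ and $S'=n^{-1/2}\sum_sz'_s$. For complex $\zeta$, we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Cauchy's estimate for $\prod_{s,s'}(1+\zeta z_sz'_{s'})$ on the circle $|\zeta|=1/(2jn)$ therefore gives

$$
|e_i|\le(2jn)^i\exp\Big(\frac{S^2+S'^2}{4j}+\frac1{8j^2}\Big).
$$

Since $\mathbb Ee^{S^2/4}\le\sqrt2$, we get $\|\Lambda_{\mathbf i}\|^2\le3\binom Lj(4jd_0)^{2|\mathbf i|}$. The lemma follows from $\|F\|\le1$.

The $\Lambda_{\mathbf i}$ are mutually orthogonal, so summing $w^{2j}\|\Lambda_{\mathbf i}\|^2$ also gives the bound in Remark 4. ∎

For Lemma 3, we need to boost a test of small power and much smaller size.

**Lemma 5.** *There is an absolute constant $C_*$ with the following property. Fix $A\ge1$, and suppose that $L\le n^A$, $w\le1/2$, $Lw\ge\log^2n$, $\rho\le1/2$ and $b\le1/8$. Let $\psi$ be a polynomial-time test for $\mathrm{HG}(n,L,w,\rho,b)$ with $\mathbb E_{\mathbb H_0}\psi\le n^{-C_*A}$. Then $\mathrm{HG}(2n,2L,w,\rho,4b)$ has a polynomial-time test whose type I error tends to zero, and whose type II error tends to zero along those $n$ for which $\mathbb E_{\mathbb H_w}\psi\ge n^{-A}$.*

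*Proof.* From the large instance $Y$, select uniformly random ordered lists of $n$ distinct rows, $n$ distinct columns and $L$ distinct layers. Keep each selected entry with probability $1/4$, and otherwise redraw it from $\mathrm{Ber}(\rho)$. The result $Y'$ is an instance of the small problem. Put $\bar\psi(Y)=\mathbb E[\psi(Y')\mid Y]$. We show that $\bar\psi(Y)\ge n^{-O(A)}$ with high probability under the alternative.

*Step 1: the latent variables.* Let $\Theta=(z,z',\tau)$ be the latent variables of $Y$, and let $\Theta'$ be the selected half. Put $\pi(\Theta')=\mathbb E[\psi(Y')\mid\Theta']$. Let $N(\cdot)$ be the vector of seven counts of the possible values of $z$, $z'$ and $\tau$. The coordinates of $N(\Theta')$ have means $\bar N_e\ge\frac12\log^2n$.

Given $\Theta$ and $N(\Theta')$, the configuration $\Theta'$ is uniform among those with these counts. Let $\bar\pi(N)$ be the corresponding average of $\pi$. By Chernoff's bound, with probability at least $1-14n^{-2A}$,

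$$
|N_e(\Theta')-\bar N_e|\le(6A\bar N_e\log n)^{1/2}\quad\text{for all }e.
$$

Since $\mathbb E\bar\pi(N(\Theta'))\ge n^{-A}$, some $N^*$ in this range has $\bar\pi(N^*)\ge n^{-A}/2$.

With probability tending to one, $|N_e(\Theta)-2\bar N_e|\le(\bar N_e\log n)^{1/2}$ for all $e$. Fix such a $\Theta$. Unconditionally, the counts of the two halves are independent with a common law $P$. The conditional law of $N(\Theta')$ depends on $\Theta$ only through $N(\Theta)$. Hence

$$
\mathbb P\big(N(\Theta')=N^*\mid\Theta\big)\ge P(N^*)\,P\big(N(\Theta)-N^*\big).
$$

The method of types (Cover and Thomas, 2006, Theorem 11.1.4) and the inequality $\mathrm{KL}\le\chi^2$ give

$$
P(N)\ge(n+1)^{-4}(L+1)^{-3}\exp\Big(-\sum_e(N_e-\bar N_e)^2/\bar N_e\Big)
$$

for every valid count vector. Both vectors above are valid for large $n$. Thus $\mathbb E[\pi(\Theta')\mid\Theta]\ge n^{-C_1A}$ for an absolute constant $C_1$.

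*Step 2: the edges.* Fix $\Theta$ and the selection. We claim the reverse hypercontractive inequality

$$
\mathbb E\big[f(Y)^2g(Y')^2\big]\ge(\mathbb Ef)^2(\mathbb Eg)^2\qquad\text{for all }f,g\ge0. \tag{10}
$$

For one selected entry, the conditional law of $Y'_e$ given $Y_e$ dominates $\frac34\mathrm{Ber}(\rho)$, and hence half the marginal law of $Y'_e$. So the joint law is the average of the product law and another coupling of the same marginals.

Normalize $\mathbb Ef=\mathbb Eg=1$, and let $s,s'$ be the standard deviations. The product law gives $(1+s^2)(1+s'^2)\ge1+2ss'$. The other coupling gives at least $2\,\mathbb E[fg]-1\ge1-2ss'$. This proves (10) for one entry. The pairs $(Y_e,Y'_e)$ are independent, so (10) follows by applying this to one entry at a time. Unselected entries are handled by Jensen's inequality.

Let $\mathcal B=\{\bar\psi<n^{-3C_1A}\}$. Apply (10) with $f=\mathbf 1_{\mathcal B}$ and $g=\psi$, use $\psi\ge\psi^2$, and average over the selection. By Jensen's inequality and Step 1,

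$$
n^{-3C_1A}\ge\mathbb E[\mathbf 1_{\mathcal B}\,\bar\psi\mid\Theta]\ge\mathbb P(\mathcal B\mid\Theta)^2\,n^{-2C_1A}.
$$

So $\mathbb P(\mathcal B)\to0$. Generate $\lceil n^{4C_1A}\rceil$ conditionally independent copies of $Y'$, and reject if $\psi$ rejects any of them. The power tends to one. With $C_*=5C_1$, the size tends to zero. ∎

**Proof of Lemma 3.** Put $\zeta=n^{-\gamma}$ and $G(q)=g(qw)=\sum_jG_jq^j$. Expanding the product measure gives $|G_j|\le(2L)^j$. Let

$$
h=n^{-2}(\zeta/2L)^{J+1},
$$

and choose a constant $A$ with $n^{-A}\le n^{-2}h^J$. An integer $D>J$ will be chosen after $A$.

Let $\ell_1,\dots,\ell_D$ be the Lagrange polynomials for the nodes $i/D$, $i\in[D]$, and put $q_i=i\zeta/D$. Consider the interpolant

$$
\widetilde G(q)=\sum_{i=1}^D\ell_i(q/\zeta)\,G(q_i).
$$

Since $0\le G(q_i)\le1$, its coefficients satisfy $|\widetilde G_j|\le C\zeta^{-j}$. Let $\mathcal Q=\{0,h,\dots,Jh,\,x_n/w\}$, which lies in $[0,\zeta]$ for large $n$.

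*Step 1: if (7) holds and $n$ is large, then $|G(q)-\widetilde G(q)|>n^{-A}$ for some $q\in\mathcal Q$.* Suppose not. At $q=0,h,\dots,Jh$, the terms of degree above $J$ in $G$ and $\widetilde G$ total at most

$$
C(2Lh/\zeta)^{J+1}=Cn^{-2}h^J .
$$

So $\sum_{j\le J}(G_j-\widetilde G_j)q^j$ is $O(n^{-2}h^J)$ at these $J+1$ points. Inverting a fixed Vandermonde matrix gives $|G_j-\widetilde G_j|\le Cn^{-2}$ for $j\le J$.

At $q=x_n/w\le C\zeta^2$, the terms of $\widetilde G$ of degree above $J$ total at most $C\zeta^{J+1}\le Cn^{-2}$. Hence $|G(q)-\sum_{j\le J}G_jq^j|\le Cn^{-2}$ at this point, which contradicts (7).

*Step 2: a weak test.* Let $\mathsf N_qF$ be the algorithm that keeps each layer with probability $q$, redraws the others from the null law, and then runs $F$. It satisfies $\mathbb E_{\mathbb H_w}\mathsf N_qF=G(q)$. For $q\in\mathcal Q$, define

$$
\Psi_q=\mathsf N_qF-\sum_{i=1}^D\ell_i(q/\zeta)\,\mathsf N_{q_i}F .
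$$

Then $|\Psi_q|\le C$ and $\mathbb E_{\mathbb H_w}\Psi_q=G(q)-\widetilde G(q)$. By Step 1, whenever (7) holds, some $q\in\mathcal Q$ satisfies

$$
\mathbb H_w\big(|\Psi_q|\ge n^{-A}/2\big)\ge n^{-A}/C .
$$

Under $\mathbb H_0$, the operator $\mathsf N_q$ multiplies the part of order $j$ in the Hoeffding decomposition over layers by $q^j$. The corresponding multiplier for $\Psi_q$ is $q^j-\sum_i\ell_i(q/\zeta)q_i^j$. It vanishes for $j<D$ and is at most $C\zeta^D$ in absolute value otherwise. Therefore $\mathbb E_{\mathbb H_0}\Psi_q^2\le Cn^{-2\gamma D}$.

With polynomially many runs of $F$, we can estimate all the $\Psi_q$ to within $n^{-A}/8$, with failure probability at most $e^{-n}$. Let $\psi$ reject if some estimate has absolute value at least $3n^{-A}/8$. For large $n$,

$$
\mathbb E_{\mathbb H_0}\psi\le Cn^{2A-2\gamma D}+e^{-n},
$$

and $\mathbb E_{\mathbb H_w}\psi\ge n^{-2A}$ whenever (7) holds. Choose $D>(C_*+1)A/\gamma$, and apply Lemma 5 with $2A$ in place of $A$. ∎

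**Proof of Lemma 4.** For the moment, allow types to have atoms anywhere in $(0,\infty)$.

*Step 1: the powers of $y_1$.* Apply duality for best uniform approximation, together with Carathéodory's theorem. This gives a finitely supported signed measure $\Delta$ on $[1,\kappa]$, of total variation one, that annihilates $x^2,\dots,x^k$ and has total mass $\varepsilon_k$. Its positive and negative parts have masses $(1\pm\varepsilon_k)/2$.

Let $\bar\nu_1$ and $\bar\nu_0$ be $\Delta_+/2$ and $\Delta_-/2$, each with the same small extra atom at $x=1$. If this atom is small enough, their masses are below one and satisfy the strict inequalities in (iii).

Put $u_s=(1-3\eta)^{-1}\int x\,d\bar\nu_s$. Replace each atom $x$ of $\bar\nu_s$ by the type with mass $x/u_s$ at $u_s$, and call the resulting measure $\nu_s$. This type has $y_1=x$ and $y_0\ge(1-3\eta)/\kappa$. Moreover, $\int y_0\,d\nu_s=1-3\eta$, and (ii) holds for the powers of $y_1$.

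*Step 2: the other monomials.* Consider the types with $1<y_1<\kappa$. Their vectors $(y_1,\dots,y_{i_0})$ form a set with nonempty interior, as one sees by varying the masses of $i_0$ fixed atoms. So there is a finite set $\mathcal S$ of such types on which the monomials of degree at most $k$ in these variables are linearly independent. Any prescribed integrals of these monomials are attained by a signed measure on $\mathcal S$ whose total variation is at most a constant times the largest of them in absolute value.

For $U>1$, transform each type in $\mathcal S$ by moving every atom from $u$ to $Uu$ and dividing its mass by $U$. This multiplies $y_i$ by $U^{i-1}$. It fixes $y_1$ and multiplies every monomial that is not a power of $y_1$ by at least $U$.

Hence there is a signed measure $\Delta'$ on the transformed set, of total variation $O(1/U)$, with two properties. It integrates $1,y_1,\dots,y_1^k$ to zero. It integrates every other monomial of degree at most $k$ to the same value as $\nu_0-\nu_1$ does.

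Add $\Delta'_+$ to $\nu_1$ and $\Delta'_-$ to $\nu_0$. Now (ii) holds. For large $U$, the bounds on $\int y_0\,d\nu_s$ in (i) and the inequalities (iii) also hold, and both masses remain below one. Put the remaining mass on the zero type.

Finally, multiply the locations of all atoms by a constant $x_0$ small enough to place them in $(0,1]$. This preserves $y_0$, multiplies each $y_{\mathbf i}$ by a constant, and gives $y_1\in[x_0,\kappa x_0]$. ∎

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

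Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.

Jin, J., Ke, Z. T. and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.* 49.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? arXiv:2303.00252.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52; arXiv:2311.07773.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

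Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.

Noroozi, M. and Pensky, M. (2022). Sparse subspace clustering in diverse multiplex network model. arXiv:2206.07602.

Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.

Pensky, M. and Wang, Y. (2021). Clustering of diverse multiplex networks. arXiv:2110.05308.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

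Yao, Q. (2026). Empirical likelihood test for common invariant subspace of multilayer networks based on Monte Carlo approximation. arXiv:2601.06390.
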